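\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm,array,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\gF}{\nabla\mathbf{F}}
\newcommand{\gf}{\nabla\mathbf{f}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for the Distributed Momentum-based Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
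The distributed momentum-based Frank-Wolfe algorithm of Hou, Zeng, Wang, Sun and Chen minimizes an expected loss over a network, without projections and with one sample per agent in each round. It converges at the rate $\mathcal{O}(k^{-1/2})$ for convex objectives and $\mathcal{O}(1/\log_2 k)$ for nonconvex ones. We give a short, self-contained proof of both rates. After a change of variable, the consensus error, the momentum, the momentum error and the tracking error all obey the same linear averaging recursion. Its explicit solution replaces the inductions, the moment recursions and the auxiliary sequence lemma of the original analysis. The algorithm and its step sizes are unchanged. Our bounds imply the original ones, and their constants are cubic instead of exponential in the inverse spectral gap.
\end{abstract}

\begin{IEEEkeywords}
Frank-Wolfe method, gradient tracking, multi-agent optimization, recursive momentum, weighted averaging.
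\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} learning and control tasks require a group of agents to minimize a loss that none of them can evaluate alone. Let $n$ agents communicate along the edges of a graph. Agent $i$ can sample gradients of its own loss $F_i(x)=\E[f_i(x,\xi^i)]$, and together the agents seek a solution $x^*$ of
\begin{equation}\label{problem}
\min_{x\in\X}\ F(x):=\frac1n\sum_{i=1}^nF_i(x)
\end{equation}
on a compact convex set $\X\subset\mathbb{R}^d$.

The Frank-Wolfe (FW) method \cite{FW} suits this problem when linear minimization over $\X$ is cheaper than projection. Hou et al.\ \cite{Hou} combined it with recursive momentum \cite{STORM} and gradient tracking \cite{NEXT}, obtaining the distributed momentum-based Frank-Wolfe (DMFW) algorithm. Their main theorem bounds its expected suboptimality by $\mathcal{O}(k^{-1/2})$ for convex $F$. A companion theorem bounds the smallest FW-gap by $\mathcal{O}(1/\log_2k)$ in expectation, without convexity.

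Most of the work in \cite{Hou} goes into showing that the search directions of the agents approach the gradient of $F$. This takes nine lemmas, with separate arguments for consensus, momentum and tracking. \textit{Can one argument control all three?} We show that it can. The step sizes of DMFW turn each relevant sequence into a weighted sum of bounded inputs, with weights that add up to one and are at most $2/(k+1)$. Every estimate we need follows from these two properties of the weights.

\subsection{Related Works}

\textbf{Centralized stochastic FW} methods with recursive momentum attain the convex rate $k^{-1/2}$, in some cases up to logarithms \cite{OneSample,ORGFW,Akhtar}. Xie et al.\ \cite{ORGFW} write the momentum error as a sum of martingale differences. Dahan and Levy \cite{Mu2} give a particularly short version of this argument for query points that are weighted averages. Step 3 of Appendix \ref{app:error} uses their idea. Inserting it into \cite{Hou} would shorten Lemma 3 there, but would leave the network estimates and the moment bounds in place.

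\textbf{Distributed FW} with gradient tracking was analyzed for exact gradients by Wai et al.\ \cite{Wai}. They bound the network errors by inductions that begin after a start-up phase determined by the spectral gap, and \cite{Hou} follows the same pattern. Related stochastic methods address submodular \cite{XieSub,Gao}, finite-sum \cite{Jiang} and composite \cite{Composite} problems. Expanding iterates in powers of the mixing matrix is classical \cite{NO}, and Eisen et al.\ \cite{DAT} use averaged query points to reduce the consensus error of decentralized stochastic gradient descent. For DMFW itself, we know of no proof shorter than the original one.

We keep two parts of \cite{Hou}: the splitting of the gradient error into three terms, and the standard FW descent inequality \cite{Jaggi,SLJ}. The weighted summation of that inequality is also standard \cite{FG}. The simplification lies in the estimates between these two parts, as Table \ref{tab} shows.

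\begin{table}[t]
\centering
\caption{How Each Estimate Is Obtained}\label{tab}
\begin{tabular}{m{1.7cm}|m{3.9cm}|m{1.7cm}}
\hline
Estimate & In \cite{Hou} & Here\\\hline
Consensus error & Induction after a start-up phase (Lemma 1) & Lemma \ref{lem:avg}(c)\\\hline
Size of the momentum & Two moment recursions and a sequence lemma (Lemmas 5, 8, 9) & Lemma \ref{lem:avg}(a)\\\hline
Momentum error & Variance recursion and the sequence lemma (Lemmas 3, 5) & Lemma \ref{lem:avg}(b)\\\hline
Tracking error & Second induction, with an exponential start-up bound (Lemma 2) & Lemma \ref{lem:avg}(c)\\\hline
\end{tabular}
\end{table}

\subsection{Our contributions}
\begin{enumerate}
\item We derive all four estimates in Table \ref{tab} from the solution of one linear recursion. The proof has no start-up phase and invokes no result from \cite{Hou}.
\item We recover the convex and the nonconvex theorem of \cite{Hou}, including their explicit constants, for the same step sizes and arbitrary feasible starting points.
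\item Our constants are at most cubic in the inverse spectral gap and have no separate dependence on $n$. Those of \cite{Hou} contain the factor $(4n)^{k_0/2}$, where $k_0$ has the order of the inverse spectral gap.
\end{enumerate}

\section{Preliminaries and Algorithm}
\subsection{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Given one vector $z^i\in\mathbb{R}^d$ per agent, $\bar z$ is their mean and $\bz$ is the $n\times d$ matrix with rows $z^i$. For random $\bz$, put
\[
\rms{\bz}:=\Big(\frac1n\sum_{i=1}^n\E\|z^i\|^2\Big)^{1/2}.
\]
This is a Hilbert space norm, and orthogonality will refer to its inner product. Every deterministic $n\times n$ matrix $M$ satisfies $\rms{M\bz}\le\|M\|\,\rms{\bz}$.

Let $J=\frac1n\mathbf{1}\mathbf{1}^{\mathrm T}$, so that each row of $J\bz$ is $\bar z$, and let $\bz^\perp=\bz-J\bz$. Agent $i$ draws the sample $\xi_k^i$ in round $k$. The matrices $\gF(\bz)$ and $\gf_k(\bz)$ have rows $\nabla F_i(z^i)$ and $\nabla f_i(z^i,\xi_k^i)$, respectively. The $\sigma$-field $\mathcal{F}_k$ records the history before the samples of round $k$ are drawn, and $\E_k=\E[\,\cdot\mid\mathcal{F}_k]$.

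\subsection{The algorithm and its averaged form}
Algorithm \ref{alg} is DMFW with a mixing matrix $C=[c_{ij}]$ supported on the communication graph. Ties in the linear minimization may be broken by any measurable rule. Throughout, the step sizes are those of \cite{Hou}:
\[
\gamma_k=\frac{2}{k+1},\qquad \eta_k=\frac{2}{k+2}=\gamma_{k+1}.
\]

\begin{algorithm}
\caption{DMFW \cite{Hou}, as run by agent $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1^i\in\X$
\FOR{$k=1,2,\dots$}
\STATE $\hat x_k^i=\sum_jc_{ij}x_k^j$
\IF{$k=1$}
\STATE $y_1^i=s_1^i=\nabla f_i(\hat x_1^i,\xi_1^i)$
\ELSE
\STATE $y_k^i=\nabla f_i(\hat x_k^i,\xi_k^i)+(1-\gamma_k)[y_{k-1}^i-\nabla f_i(\hat x_{k-1}^i,\xi_k^i)]$
\STATE $s_k^i=\sum_jc_{ij}s_{k-1}^j+y_k^i-y_{k-1}^i$
\ENDIF
\STATE $p_k^i=\sum_jc_{ij}s_k^j$
\STATE $\theta_k^i\in\operatorname{argmin}_{u\in\X}\langle p_k^i,u\rangle$
\STATE $x_{k+1}^i=(1-\eta_k)\hat x_k^i+\eta_k\theta_k^i$
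\ENDFOR
\end{algorithmic}
\end{algorithm}

Set $\bt_0=\mathbf{x}_1$, $\hx_0=\hx_1$ and $\by_0=\bp_0=0$. Our change of variable is the \textit{extrapolated gradient}
\begin{equation}\label{v}
\bv_k:=\gf_k(\hx_{k-1})+\frac{\gf_k(\hx_k)-\gf_k(\hx_{k-1})}{\gamma_k}.
\end{equation}
Since $\gamma_1=1$ and $\eta_{k-1}=\gamma_k$, Algorithm \ref{alg} gives, for every $k\ge1$,
\begin{align}
\hx_k&=C\big[(1-\gamma_k)\hx_{k-1}+\gamma_k\bt_{k-1}\big],\label{x}\\
\by_k&=(1-\gamma_k)\by_{k-1}+\gamma_k\bv_k,\label{y}\\
\bp_k&=C\big[\bp_{k-1}+\by_k-\by_{k-1}\big].\label{p}
\end{align}
In particular, the momentum $\by_k$ is an ordinary running average of $\bv_1,\dots,\bv_k$.

\section{Main Results}
\subsection{Assumptions and facts}
\begin{assumption}[Network]\label{a:net}
The matrix $C$ is nonnegative and doubly stochastic, and its second largest eigenvalue modulus $|\lambda|$, counted with multiplicity, is less than $1$.
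\end{assumption}

\begin{assumption}[Constraint set]\label{a:set}
The set $\X$ is convex and compact, and its diameter is at most $D$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
For all $i$ and $\xi^i$, the gradients $\nabla F_i$ and $\nabla f_i(\cdot,\xi^i)$ are $L$-Lipschitz on $\X$.
\end{assumption}

\begin{assumption}[Sampling]\label{a:oracle}
Each $\xi_k^i$ has the law of $\xi^i$ and is independent of $\mathcal{F}_k$. For $x\in\X$, we have $\E\nabla f_i(x,\xi^i)=\nabla F_i(x)$ and $\E\|\nabla f_i(x,\xi^i)-\nabla F_i(x)\|^2\le\delta^2$.
\end{assumption}

All the points $x_k^i$, $\hat x_k^i$ and $\bar x_k$ are convex combinations of points of $\X$, so they are feasible. Two further facts supply our constants.

\textbf{Fact 1.} Let $B=C-J$. From $CJ=JC=J$ we get $(C\bz)^\perp=B\bz=B\bz^\perp$, and the mean of the $\hat x_k^i$ is $\bar x_k$. The spectral radius of $B$ is $|\lambda|<1$, so
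\[
\kappa:=\sum_{t\ge1}\|B^t\|<\infty.
\]

\textbf{Fact 2.} We have $\E\|\nabla f_i(x,\xi^i)\|^2\le\|\nabla F_i(x)\|^2+\delta^2$, which is bounded on $\X$. Fix any $G>0$ such that $\E\|\nabla f_i(x,\xi^i)\|^2\le G^2$ for all $i$ and $x\in\X$. Jensen's inequality gives $\|\nabla F\|\le G$ on $\X$.

The results are stated in terms of
\[
H:=G+(1+3\kappa)LD,\qquad R:=(1+\kappa)(1+2\kappa)H.
\]

\begin{remark}\label{rem:hyp}
These are the hypotheses under which \cite{Hou} argues, with two points made explicit. First, \cite{Hou} defines smoothness by a quadratic upper bound, but its proofs use Lipschitz gradients, as we do. Second, \cite{Hou} asserts for a connected graph both $|\lambda|<1$ and the contraction $\|B\|\le|\lambda|$ (its Fact 1). These hold, for example, if $C$ is also symmetric with positive diagonal, but connectivity alone does not imply them. The constants of \cite{Hou} are defined only if $|\lambda|<1$, which is all that our rates require. We use the contraction only to compare constants.
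\end{remark}

\subsection{Convergence rate for convex optimization}
The first lemma concerns an arbitrary running average.

\begin{lemma}\label{lem:avg}
Under Assumption \ref{a:net}, suppose that for all $k\ge1$,
\begin{equation}\label{rec}
\bz_k=M\big[(1-\gamma_k)\bz_{k-1}+\gamma_k\bw_k\big],\qquad\rms{\bw_k}\le w.
\end{equation}
Then the following hold for all $k\ge1$.

(a) If $M=I$, then $\rms{\bz_k}\le w$.

(b) If $M=I$ and the $\bw_k$ are pairwise orthogonal, then $\rms{\bz_k}\le w\sqrt{\gamma_k}$.

(c) If $M=B$, then $\rms{\bz_k}\le\kappa w\gamma_k$.
\end{lemma}
See Appendix \ref{app:avg}. Applied to \eqref{x}--\eqref{p}, this lemma bounds the error of the search directions.

\begin{lemma}\label{lem:error}
Under Assumptions \ref{a:net}--\ref{a:oracle}, for all $k\ge1$,
\[
\rms{\bp_k-\mathbf{1}\nabla F(\bar x_k)^{\mathrm T}}\le R\sqrt{\gamma_k}.
\]
\end{lemma}
See Appendix \ref{app:error}. The FW descent inequality now gives the main theorem.

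\begin{theorem}\label{thm:convex}
Under Assumptions \ref{a:net}--\ref{a:oracle}, if $F$ is convex, then for all $k\ge1$,
\[
\E[F(\bar x_k)]-F(x^*)\le\frac{4DR}{\sqrt{k+3}}.
\]
\end{theorem}
See Appendix \ref{app:thm}.

\begin{remark}
The individual $F_i$ need not be convex, and the samples of different agents in the same round may be dependent. If $\|B\|<1$, then $1+\kappa\le(1-\|B\|)^{-1}$, and therefore $R\le6(G+LD)(1-\|B\|)^{-3}$.
\end{remark}

\subsection{Convergence rate for nonconvex optimization}
Without convexity, progress is measured by the FW-gap
\[
g_k:=\max_{u\in\X}\langle\nabla F(\bar x_k),\bar x_k-u\rangle\ge0,
\]
which vanishes exactly when $\bar x_k$ is stationary for \eqref{problem}.

\begin{theorem}\label{thm:nonconvex}
Under Assumptions \ref{a:net}--\ref{a:oracle}, for every $K\ge4$ and every $\beta\ge\sum_{k=1}^K2(k+2)^{-3/2}$,
\[
\E\Big[\min_{1\le k\le K}g_k\Big]\le\frac{\E[F(\bar x_1)]-F(x^*)+3\beta DR}{\lfloor\log_2K\rfloor-1}.
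\]
\end{theorem}
See Appendix \ref{app:thm}. The series converges, so one $\beta$ serves for all $K$.

\subsection{Recovery of the original bounds}
Let $k_0$ be the least positive integer with $|\lambda|\le k_0^2/(k_0+1)^2$. The bounds of \cite{Hou} involve $C_1=k_0\sqrt nD$ and
\begin{align*}
C_2&=12k_0^3(4n)^{k_0}n\big[L^2(D+2C_1)^2+G^2+\hat\psi\big],\\
S&:=\big(12L^2C_1^2+3C_3+12C_2\big)^{1/2}.
\end{align*}
Here $C_3$ and $\hat\psi$ are nonnegative quantities whose values will not matter.

\begin{corollary}[Theorems 1 and 2 of \cite{Hou}]\label{cor}
Let Assumptions \ref{a:net}--\ref{a:oracle} hold, with $\|B\|\le|\lambda|$ as in \cite{Hou}. If $F$ is convex, then $\E[F(\bar x_k)]-F(x^*)\le C_4/\sqrt{k+3}$ for all $k\ge1$, where
\[
C_4=\max\big\{\sqrt3\,(F(\bar x_1)-F(x^*)),\ 2LD^2+2DS\big\}.
\]
For general $F$, $K=2^m\ge4$ and $\beta$ as in Theorem \ref{thm:nonconvex},
\[
\E\Big[\min_{k\le K}g_k\Big]\le\frac{\E[F(\bar x_1)]-F(x^*)+4LD^2+2\beta DS}{\log_2K-1}.
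\]
\end{corollary}
See Appendix \ref{app:cor}. For $K=2$ the last denominator vanishes, so there is nothing to prove in that case.

\section{Conclusions}
Once recursive momentum is written as an average of extrapolated gradients, a single linear recursion describes both the network errors and the sampling error of DMFW. Solving it yields the convex and nonconvex rates of \cite{Hou} with smaller constants. The algorithm is unchanged, so we refer to \cite{Hou} for numerical tests. We have not tried to optimize the cubic dependence on the inverse spectral gap.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}
\begin{proof}
Let $A_k=k(k+1)/2$, so that $A_k\gamma_k=k$ and $A_k(1-\gamma_k)=A_{k-1}$. Multiplying \eqref{rec} by $A_k$ gives $A_k\bz_k=M[A_{k-1}\bz_{k-1}+k\bw_k]$. Since $A_0=0$,
\begin{equation}\label{sol}
\bz_k=\sum_{j=1}^k\frac{j}{A_k}\,M^{k+1-j}\bw_j.
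\end{equation}
The weights $j/A_k$ sum to $1$, which gives (a). Each is at most $\gamma_k$, which gives (c). Their squares therefore sum to at most $\gamma_k$, which gives (b) by the Pythagorean theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}\label{app:error}
\begin{proof}
\textit{Step 1: consensus error.} By \eqref{x} and Fact 1, $\hx_k^\perp$ satisfies \eqref{rec} with $M=B$ and $\bw_k=\bt_{k-1}^\perp$. The rows of this input are differences of points of $\X$. Lemma \ref{lem:avg}(c) gives
\begin{equation}\label{cons}
\rms{\hx_k^\perp}\le\kappa D\gamma_k.
\end{equation}

\textit{Step 2: size of the momentum.} By \eqref{x},
\[
\hx_k-\hx_{k-1}=\gamma_kJ(\bt_{k-1}-\hx_{k-1})+\hx_k^\perp-\hx_{k-1}^\perp.
\]
For $k\ge2$, \eqref{cons} and $\gamma_{k-1}\le2\gamma_k$ thus give $\rms{\hx_k-\hx_{k-1}}\le(1+3\kappa)D\gamma_k$. For $k=1$ the difference is zero. Hence the quotient in \eqref{v} has norm at most $(1+3\kappa)LD$. The other term has norm at most $G$ by Fact 2, because $\hx_{k-1}$ is $\mathcal{F}_k$-measurable. Together with \eqref{y} and Lemma \ref{lem:avg}(a), this yields
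\begin{equation}\label{bdd}
\rms{\bv_k}\le H,\qquad\rms{\by_k}\le H.
\end{equation}

\textit{Step 3: momentum error.} Both $\hx_{k-1}$ and $\hx_k$ are $\mathcal{F}_k$-measurable. Applying $\E_k$ to \eqref{v} and rearranging gives
\[
\gF(\hx_k)=(1-\gamma_k)\gF(\hx_{k-1})+\gamma_k\E_k\bv_k.
\]
Subtract this from \eqref{y}. Then $\be_k:=\by_k-\gF(\hx_k)$ satisfies \eqref{rec} with $M=I$ and $\bw_k=\bv_k-\E_k\bv_k$. These inputs are martingale differences, hence pairwise orthogonal, and $\rms{\bw_k}\le\rms{\bv_k}\le H$. Lemma \ref{lem:avg}(b) gives
\begin{equation}\label{noise}
\rms{\be_k}\le H\sqrt{\gamma_k}.
\end{equation}

\textit{Step 4: tracking error.} By \eqref{y}, \eqref{p} and Fact 1,
\begin{equation}\label{pperp}
\bp_k^\perp=B\big[\bp_{k-1}^\perp+\gamma_k(\bv_k-\by_{k-1})\big].
\end{equation}
Thus $\bp_k^\perp=\sum_{j=1}^k\gamma_jB^{k+1-j}(\bv_j-\by_{j-1})$, whose norm is at most $2\kappa H$ by \eqref{bdd}. Now \eqref{pperp} is exactly \eqref{rec} with $M=B$ and $\bw_k=\bp_{k-1}^\perp+\bv_k-\by_{k-1}$, an input of norm at most $2(1+\kappa)H$. Lemma \ref{lem:avg}(c) gives
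\begin{equation}\label{track}
\rms{\bp_k^\perp}\le2\kappa(1+\kappa)H\gamma_k.
\end{equation}

To combine these bounds, multiply \eqref{p} by $J$ and telescope, obtaining $J\bp_k=J\by_k$. Since $\mathbf{1}\nabla F(\bar x_k)^{\mathrm T}=J\gF(J\hx_k)$, the error in the lemma equals
\[
\bp_k^\perp+J\be_k+J\big[\gF(\hx_k)-\gF(J\hx_k)\big].
\]
By \eqref{cons}, the last term has norm at most $\kappa LD\gamma_k\le\kappa H\gamma_k$. Adding \eqref{noise} and \eqref{track} and using $\gamma_k\le\sqrt{\gamma_k}$ bounds the total by $(2\kappa^2+3\kappa+1)H\sqrt{\gamma_k}=R\sqrt{\gamma_k}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:convex} and \ref{thm:nonconvex}}\label{app:thm}
\begin{proof}
Put $h_k=\E[F(\bar x_k)]-F(x^*)$, and let $u$ attain the maximum defining $g_k$. The choice of $\theta_k^i$ gives $\langle p_k^i,\theta_k^i-u\rangle\le0$, so
\begin{align*}
\langle\nabla F(\bar x_k),\theta_k^i-\bar x_k\rangle
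&=-g_k+\langle\nabla F(\bar x_k),\theta_k^i-u\rangle\\
&\le-g_k+D\|\nabla F(\bar x_k)-p_k^i\|.
\end{align*}
Average over $i$, take expectations, and apply the Cauchy-Schwarz inequality and Lemma \ref{lem:error}. Since $\bar x_{k+1}=\bar x_k+\eta_k(\bar\theta_k-\bar x_k)$ and $\nabla F$ is $L$-Lipschitz, we obtain
\begin{align}
h_{k+1}&\le h_k-\eta_k\E g_k+\eta_kDR\sqrt{\gamma_k}+\tfrac12LD^2\eta_k^2\nonumber\\
&\le h_k-\eta_k\E g_k+\frac{2DR\,\eta_k}{\sqrt{k+1}}.\label{descent}
\end{align}
The second line uses $LD\le R$, $\eta_k\le1/\sqrt{k+1}$ and $\sqrt2+\frac12\le2$.

\textit{Convex case.} Convexity gives $\E g_k\ge h_k$. Take \eqref{descent} at index $k-1$ and multiply it by $A_k=k(k+1)/2$. As $\eta_{k-1}=\gamma_k$, we get for $k\ge2$
\[
A_kh_k\le A_{k-1}h_{k-1}+2DR\sqrt k.
\]
Also $A_1h_1\le GD\le2DR$. Summing and using the Cauchy-Schwarz inequality,
\[
A_kh_k\le2DR\sum_{j=1}^k\sqrt j\le2DR\sqrt{kA_k}.
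\]
Hence $h_k\le2DR\sqrt{2/(k+1)}\le4DR/\sqrt{k+3}$, which is Theorem \ref{thm:convex}.

\textit{General case.} Sum \eqref{descent} over $k\le K$. Since $h_{K+1}\ge0$ and $2/\sqrt{k+1}\le3/\sqrt{k+2}$,
\[
\E\Big[\min_{k\le K}g_k\Big]\sum_{k=1}^K\eta_k\le h_1+3\beta DR.
\]
For each $l=2,\dots,\lfloor\log_2K\rfloor$, the indices with $2^{l-1}<k+2\le2^l$ contribute at least $1$ to $\sum_{k\le K}\eta_k$. This proves Theorem \ref{thm:nonconvex}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
\begin{proof}
By Theorems \ref{thm:convex} and \ref{thm:nonconvex}, it suffices to show $2R\le S$. Put $U=G+L(D+2C_1)$. From $\|B\|\le|\lambda|$ we get
\[
\kappa\le\frac{|\lambda|}{1-|\lambda|}\le\frac{k_0^2}{2k_0+1}\le\frac{k_0}{2},
\]
so $H\le U$ and $R\le3k_0^2U$. On the other hand,
\[
C_2\ge6k_0^34^{k_0}U^2\ge24k_0^4U^2\ge R^2.
\]
Therefore $S\ge\sqrt{12C_2}\ge2R$.
\end{proof}

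\end{document}
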